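# PACE: Instance-Optimal Experimental Design for Policy Evaluation in Linear Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how to spend $n$ samples to estimate the value of a target policy in a $d$-dimensional linear bandit whose noise variance is an unknown quadratic form of the features. Regret is the excess mean squared error (MSE) over an oracle design that knows the variances. Mukherjee, Xie, Hanna and Nowak (2024) state a regret bound of $\widetilde O(d^3n^{-3/2})$. We introduce an algorithm, PACE, whose regret is $O(n^{-2}\log n)$ on every instance and $\widetilde O(dn^{-3/2}+d^3n^{-2})$ in the worst case, under a fourth-moment assumption on the noise. For Gaussian noise we then determine the optimal coefficient of $n^{-2}\log n$ exactly, as the value of a convex program. A refinement of PACE attains this coefficient on every instance, including those with singular or non-unique oracle designs, and keeps the worst-case guarantee. The matching lower bound allows arbitrary sampling rules and arbitrary estimators.

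## 1 INTRODUCTION

An experimenter who wants the value of a policy need not run that policy. In a linear bandit the value can be written in many ways as a linear combination of mean rewards, and some of these combinations are much less noisy than others. When the variances are unknown, the experimenter must learn both which combination to use and how to divide the samples within it.

Mukherjee et al. (2024) posed this problem for $A$ actions with features $x_a\in\mathbb R^d$ and variances $x_a^\top\Sigma_*x_a$. Their main theorem states that the explore-then-commit algorithm SPEED has regret $\widetilde O(d^3n^{-3/2})$ once $n\gtrsim d^4$.

Rates near $n^{-2}$ are known when only one of the two learning tasks is present. Neufeld et al. (2014) choose among unbiased estimators of a single mean. Fontaine et al. (2021) divide samples among linearly independent actions. Neither result covers $A\gg d$ actions with shared structure. This leaves the following question:

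> **What is the smallest regret achievable on a given instance, and can it be achieved together with a strong worst-case guarantee?**

Our contributions are as follows.

**1.** We show that PACE has regret $O(n^{-2}\log n)$ on every instance. The bound is finite-sample and depends only logarithmically on $A$. It also lowers the coefficient of $n^{-3/2}$ from $d^3$ to $d$ (Theorem 1).

**2.** For Gaussian noise we identify the optimal leading constant. The algorithm PACE+ attains it at every positive definite $\Sigma_*$ (Theorem 2), and no procedure that has regret $n^{-2+o(1)}$ on all instances does better (Theorem 3).

**3.** We determine when this constant is positive (Proposition 2), and we show that the dimension dependence of both leading terms in Theorem 1 is necessary (Proposition 3).

Appendix A.1 discusses related work and the origin of our techniques.

## 2 PRELIMINARIES

The features $x_1,\dots,x_A$ span $\mathbb R^d$. A pull of action $a$ returns $x_a^\top\theta_*+\eta$. The noise $\eta$ is drawn independently from a law that depends only on $a$, with mean zero and variance $\sigma_a^2=x_a^\top\Sigma_*x_a$. Both $\theta_*$ and $\Sigma_*\succ0$ are unknown.

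A target policy $\pi$ has value $v(\pi)=z^\top\theta_*$, where $z=\sum_a\pi(a)x_a$. We assume $z\neq0$. After at most $n$ adaptive pulls, the learner outputs an estimate $Y_n$.

**Assumption 1.** The learner is given $0<\sigma_{\min}\le\sigma_{\max}$ and $\nu\ge3$ such that $\sigma_{\min}\le\sigma_a\le\sigma_{\max}$ and $\mathbb E\eta^4\le\nu\sigma_a^4$ for every action $a$.

Gaussian noise has $\nu=3$. The $\kappa^2$-sub-Gaussian noise of Mukherjee et al. allows $\nu=16\kappa^4/\sigma_{\min}^4$. We write
$$K=\sigma_{\max}^2/\sigma_{\min}^2,\qquad D=\dim\operatorname{span}\{x_ax_a^\top\}\le d(d+1)/2,\qquad L=2\log(AKn),\qquad \ell=\log n.$$
Let $\mathcal M$ be the set of all vectors $(\sqrt{x_a^\top\Sigma x_a})_a$ with $\Sigma\succ0$, so that $\sigma\in\mathcal M$. For an allocation $t\in[0,\infty)^A$, put $|t|=\sum_at_a$ and $t(S)=\sum_{a\in S}t_a$. The letter $C$ denotes universal constants.

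## 3 ORACLE DESIGN AND THE COST OF EXPLORATION

**Motivating Example:** Let $d\ge5$ and $0<g\le1/8$. Take the pair of actions $e_1\pm e_2$ and the $P=\binom{d-2}2$ pairs $e_1\pm(e_i+e_j)/\sqrt2$ with $3\le i<j\le d$. Let $\pi$ be uniform and $\Sigma_*=I-2ge_2e_2^\top$.

Here $z=e_1$, so the average of any one pair is unbiased for $v(\pi)$. The oracle uses only the first pair, whose actions have variance $2(1-g)$ rather than $2$. That pair reveals nothing about the entries $(\Sigma_*)_{ij}$, any of which could make another pair better. A learner must therefore sample actions that the oracle ignores.

### 3.1 Oracle Loss

Call $\lambda\in\mathbb R^A$ a *representation* if $\sum_a\lambda_ax_a=z$. Let $\mathcal V$ be the finite set of representations supported on linearly independent features. For $s\in(0,\infty)^A$ define
$$\|\lambda\|_s=\sum_a|\lambda_a|s_a,\qquad \rho(s)=\min_\lambda\|\lambda\|_s,\qquad V_s(t)=\min_\lambda\sum_a\frac{\lambda_a^2s_a^2}{t_a}.$$
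The minima are over representations, with $0/0=0$. The first is a linear program and is attained in $\mathcal V$.

The quantity $V_\sigma(t)$ is the variance of the weighted least squares (WLS) estimate under allocation $t$. It equals $z^\top(\sum_at_ax_ax_a^\top/\sigma_a^2)^{-1}z$ when the inverse exists. By Cauchy–Schwarz, its minimum over $|t|=n$ is $\rho^2/n$, where $\rho=\rho(\sigma)$ (Elfving, 1952). This is the oracle loss of Mukherjee et al., so the regret is
$$\mathcal R_n=\mathbb E(Y_n-v(\pi))^2-\rho^2/n .$$

Let $\mathcal V_*\subseteq\mathcal V$ be the set of minimizers of $\|\cdot\|_\sigma$, and let $S$ be the union of their supports. Define the gap
$$\Delta=\min_{\lambda\in\mathcal V\setminus\mathcal V_*}\|\lambda\|_\sigma/\rho-1,$$
with $\min\emptyset=\infty$. Every instance has $\Delta>0$.

The *waste* of an allocation is the number of samples that the oracle would save at equal accuracy:
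$$W_s(t)=|t|-\rho(s)^2/V_s(t).$$

**Proposition 1.** *(a) We have*
$$W_s(t)=\max_{y:\,z^\top y=\rho(s)}\ \sum_at_a\Big(1-\frac{(x_a^\top y)^2}{s_a^2}\Big).\tag{1}$$
*The function $W_s$ is convex and positively homogeneous, with $0\le W_s(t)\le|t|$ and $W_s(t+t')\le W_s(t)+|t'|$.*

*(b) There is $y_*$ with $z^\top y_*=\rho$ such that $x_a^\top y_*=\operatorname{sign}(\lambda_a)\sigma_a$ whenever $\lambda\in\mathcal V_*$ and $\lambda_a\ne0$, and $|x_a^\top y_*|<\sigma_a$ for $a\notin S$. Hence $W_\sigma(t)\ge g_*\,t(S^c)$ for some $g_*>0$.*

**Proof.** Identity (1) is the Gauss–Markov duality $1/V_s(t)=\min_{z^\top y=1}\sum_at_a(x_a^\top y)^2/s_a^2$ (Pukelsheim, 2006). Nonnegativity is Elfving's bound, and the rest of (a) follows from (1).

The dual of the program defining $\rho$ maximizes $z^\top y$ subject to $|x_a^\top y|\le\sigma_a$. Every solvable linear program has a strictly complementary primal–dual pair of solutions (Goldman and Tucker, 1956). This gives (b). ∎

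### 3.2 The Optimal Constant

The divergence of $N(0,\sigma_a^2)$ from $N(0,s_a^2)$ is $\mathrm{kl}(\sigma_a,s_a)=\frac12(r-1-\log r)$, where $r=\sigma_a^2/s_a^2$. Put $I_t(\sigma,s)=\sum_at_a\,\mathrm{kl}(\sigma_a,s_a)$.

The *confusing* instances agree with $\sigma$ on the oracle's actions but admit a better design:
$$\mathcal C=\{s\in\mathcal M:\ s_a=\sigma_a\text{ for }a\in S,\ \ \rho(s)<\rho\}.$$
Our constant is the least waste needed to rule them out:
$$c(\sigma)=\inf\{W_\sigma(t):\ t\ge0,\ \ I_t(\sigma,s)\ge1\text{ for all }s\in\mathcal C\}.\tag{2}$$
The constraints involve only the coordinates of $t$ outside $S$.

**Proposition 2.** *The constant $c(\sigma)$ is finite, and it is positive exactly when $\mathcal C\neq\emptyset$.*

*Suppose further that $(x_i)_{i\in S}$ is a basis, and put $f_i=x_i/(x_i^\top y_*)$. Then $c(\sigma)>0$ exactly when some action $x_a=\sum_{i\in S}\beta_if_i$ satisfies $|\sum_i\beta_i|>(2\|\beta\|_\infty-\|\beta\|_1)_+$.*

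**Proof.** If $s\in\mathcal C$, some $\lambda\in\mathcal V\setminus\mathcal V_*$ has $\|\lambda\|_s<\rho\le\|\lambda\|_\sigma/(1+\Delta)$. Then $\sigma_a/s_a>1+\Delta$ for some $a$. Thus a large multiple of $\mathbf 1$ is feasible in (2).

Any single $s\in\mathcal C$ bounds $t(S^c)$ away from zero, so $c(\sigma)>0$ by Proposition 1(b). If $\mathcal C$ is empty, then $t=0$ is feasible.

In the basis case, the equalities on $S$ determine $y_*$. By complementary slackness, an $s\in\mathcal M$ that agrees with $\sigma$ on $S$ is confusing exactly when $s_a<|x_a^\top y_*|=|\sum_i\beta_i|$ for some $a$. Such vectors $s$ correspond to inner products that make every $f_i$ a unit vector. By the polygon inequality, the infimum of $s_a$ over these inner products is $(2\|\beta\|_\infty-\|\beta\|_1)_+$. ∎

**Connection to prior work:** The constraints in (2) are of the type introduced by Graves and Lai (1997). The objective differs because MSE is not a sum of per-round losses. Exploratory samples still carry information about $v(\pi)$, and their worth depends on which other actions are sampled. An optimal algorithm must recover that information.

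## 4 PACE AND REGRET ANALYSIS

### 4.1 Details of Algorithm PACE

PACE (**P**olicy evaluation by **A**daptive **C**ost **E**limination) eliminates representations rather than actions. It explores with a mixture of the surviving representations, so every phase yields an unbiased estimate of $v(\pi)$.

Given scales $u_a>0$, put $\psi_a=\operatorname{vec}(x_ax_a^\top)/u_a^2$ and $H(q)=\sum_aq_a\psi_a\psi_a^\top$. Let $\mathcal Q$ be a finite family of distributions on actions. A *covering mixture* of $\mathcal Q$ is a mixture $\bar q$ of at most $C_0D$ members such that
$$\sum_aq_a\,\psi_a^\top H(\bar q)^+\psi_a\le2D\quad\text{for all }q\in\mathcal Q,\tag{3}$$
with $\psi_a\in\operatorname{range}H(\bar q)$ whenever $q_a>0$. Lemma 1 shows that one exists for a universal integer $C_0$.

Variances are estimated from pairs of pulls. Suppose that pair $i$ uses action $a_i$ and returns $R_i,R_i'$. Let $G=\sum_i\psi_{a_i}\psi_{a_i}^\top$. For $\psi_a\in\operatorname{range}G$, set
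$$h_a=\psi_a^\top G^+\psi_a,\qquad Z_{a,i}=\psi_a^\top G^+\psi_{a_i}\,\frac{(R_i-R_i')^2}{2u_{a_i}^2}.$$
The *plain* and *robust* estimates of $\zeta_a=\sigma_a^2/u_a^2$ are
$$\tilde\zeta_a=\sum_iZ_{a,i},\qquad\hat\zeta_a=\frac1{\alpha_a}\sum_i\varphi(\alpha_aZ_{a,i}),$$
where $\alpha_a=\sqrt{2L/(\nu h_a)}$ and $\varphi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$.

**Algorithm 1 (PACE).** Set $m=\lceil256\nu DL\rceil$, $d'=C_0dD$ and $N=n-2\lceil\log2K\rceil(m+C_0D)$.

1. Start from $u_a=\sigma_{\max}$ and repeat the following $\lceil\log 2K\rceil$ times. Take a covering mixture $\bar q$ of the point masses and draw $\lceil m\bar q_a\rceil$ pairs from each action. Replace each $u_a^2$ by $u_a^2(\hat\zeta_a+1/8)$, clipped to $[\sigma_{\min}^2,\sigma_{\max}^2]$.
2. Set $\mathcal V_1=\{\lambda\in\mathcal V:\|\lambda\|_u\le\sqrt2\rho(u)\}$ and $\tilde\sigma=u$. Split $N$ into as many phases of length $m_k=8d'2^{k-1}$ as fit, and add the remainder to the last phase.
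3. In phase $k$:
   - (a) Let $q^\lambda_a=|\lambda_a|u_a/\|\lambda\|_u$. Take a covering mixture $\bar q=\sum_\lambda\mu_\lambda q^\lambda$ of $\{q^\lambda:\lambda\in\mathcal V_k\}$, chosen as a function of $(\mathcal V_k,u)$.
   - (b) Put $w_a=\sum_\lambda\mu_\lambda|\lambda_a|$ and $p_a=w_a\tilde\sigma_a/\|w\|_{\tilde\sigma}$. Draw two batches, each with $\lceil(m_k-4d')p_a/4\rceil$ pairs from action $a$.
   - (c) Let $\widehat Y_k=\sum_\lambda\mu_\lambda\sum_a\lambda_a\bar R_a$, where $\bar R_a$ averages the rewards of $a$ in both batches.
   - (d) Compute $\hat\zeta$ from the first batch and $\tilde\zeta$ from the second, and clip both to $[1/2,1]$. Set $\hat\sigma_a=u_a\hat\zeta_a^{1/2}$ and $\tilde\sigma_a=u_a\tilde\zeta_a^{1/2}$.
   - (e) With $\epsilon_k=8\sqrt{\nu DL/m_k}$, let $\mathcal V_{k+1}$ consist of those $\lambda\in\mathcal V_k$ with $\|\lambda\|_{\hat\sigma}\le\min_{\lambda'\in\mathcal V_k}\|\lambda'\|_{\hat\sigma}+2\rho(u)\epsilon_k$.
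4. Output $Y_n=\sum_km_k\widehat Y_k/N$.

Since $p$ has at most $d'$ nonzero entries, phase $k$ uses at most $m_k$ pulls.

### 4.2 Regret Analysis of PACE

**Theorem 1 (Regret of PACE).** *Under Assumption 1, if $n\ge C(\nu DL\log 2K+dD)$, then $Y_n$ is unbiased and*
$$\mathcal R_n\le\frac{C\rho^2}{n^2}\left[\min\Big\{\sqrt{\nu DLn},\ \frac{\nu DL}{\Delta}\Big\}+\nu DL\log2K+dD\log n\right].\tag{4}$$

**Discussion of Regret:** The second branch of the minimum gives $O(n^{-2}\log n)$ on every instance.

For the first branch, note that $\pi$ is itself a representation, so $\rho\le\sigma_{\max}$. With $\kappa^2$-sub-Gaussian noise, this branch is therefore at most $C\kappa^2Kd\sqrt L\,n^{-3/2}$. The bound stated for SPEED is $O_\kappa(Kd^3n^{-3/2}\log n)$. In its regime $n\gtrsim d^4$, our last term is $\widetilde O(dn^{-3/2})$ as well.

**Proof (Overview):** By (3), every representation that survives phase $k$ is within a factor $1+O(\epsilon_k)$ of optimal. Errors in the proportions $p$ enter the variance only at second order. Together with rounding, they cost $O((\nu+d)D)$ samples per phase. The full proof is in Appendix B.1. ∎

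### 4.3 Attaining the Optimal Constant

Now let the noise be Gaussian. The *contrasts* of a stream $R_1,R_2,\dots$ of pulls of action $a$ are
$$(R_1+\dots+R_j-jR_{j+1})/\sqrt{j(j+1)},\qquad j\ge1.$$
They are independent $N(0,\sigma_a^2)$ variables, and they determine the sample variances. PACE+ makes its decisions from contrasts alone.

**Algorithm 2 (PACE+).** If $A>\ell$, or $K>\ell$, or $n$ is below a universal constant, run PACE. Otherwise put $\epsilon=\ell^{-1/8}$ and use fresh streams in each of steps 1–3.

1. **Pilot.** Pull each action $1+\lceil\sqrt\ell\rceil$ times. Let $\hat\sigma_a$ be its sample standard deviation, clipped to $[\sigma_{\min},\sigma_{\max}]$. Let $\bar\lambda$ be the average of $\{\lambda\in\mathcal V:\|\lambda\|_{\hat\sigma}\le(1+\sqrt\epsilon)\rho(\hat\sigma)\}$, and let $\hat S$ be its support.
2. **Planned block.** Define
$$\widehat{\mathcal C}=\{s\in\mathcal M:\ |s_a/\hat\sigma_a-1|\le\sqrt\epsilon\text{ on }\hat S,\ \ \|\bar\lambda\|_s\ge(1+\epsilon^{1/4})\rho(s)\}.$$
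Let $\hat t$ minimize $W_{\hat\sigma}(t)$ over $t\in[0,\log\ell]^A$ subject to $I_t(\hat\sigma,s)\ge1$ on $\widehat{\mathcal C}$. Take $\hat t=0$ if this is infeasible. Pull each action $B_a=1+\lceil\ell\hat t_a\rceil$ times. Let $Y^{(0)}$ be the WLS estimate of $v(\pi)$ from this block with weights $\hat\sigma_a^{-2}$, and put $n_0=\rho(\hat\sigma)^2/V_{\hat\sigma}(B)$.
3. **Main streams.** Pull each $a\in\hat S$ exactly $j_0=\lceil\ell^2\rceil$ times. From now on, $N_a$, $\bar R_a$ and $\tilde\sigma_a$ denote the current length, mean and sample standard deviation of this stream, and $n_1=\sum_aN_a$.
4. **Loop** while at least $2A$ pulls remain. Let $\Lambda(s)$ be the log-likelihood ratio of $\hat\sigma$ against $s$ on the *test contrasts*, namely those of the planned block and of the top-ups below. Let
$$\mathcal K=\{s\in\mathcal M:\ \Lambda(s)<\ell,\ \ |s_a/\tilde\sigma_a-1|\le10\sqrt{\ell/N_a}\text{ on }\hat S\}.$$
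The *check* passes if $\|\bar\lambda\|_s\le(1+\sqrt{\ell\log\ell/n_1})\rho(s)$ for all $s\in\mathcal K$.
   - (a) If it passes, add one pull to the main stream that minimizes $N_a/(|\bar\lambda_a|\tilde\sigma_a)$.
   - (b) If it fails and the number $J$ of top-ups is below $\ell$, make a *top-up*: draw one fresh pair from every action.
   - (c) Otherwise run PACE on the remaining $n_2$ pulls to obtain $Y^{(2)}$, and exit. If that budget is too small for Theorem 1, exit without using it.
5. **Output** $Y_n=\sum_{i=0}^2n_iY^{(i)}/\sum_{i=0}^2n_i$. Here $Y^{(1)}=\sum_a\bar\lambda_a\bar R_a$, and $n_2=0$ if PACE was not run.

**Theorem 2 (Exact regret).** *Let the noise be Gaussian. The regret of PACE+ does not depend on $\theta_*$, and the following hold.*

*(a) Use the inputs $\sigma_{\min}^2=\ell^{-1/2}$ and $\sigma_{\max}^2=\ell^{1/2}$, which need no prior knowledge. Then for every action set, target policy and $\Sigma_*\succ0$,*
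$$\lim_{n\to\infty}\frac{n^2\mathcal R_n}{\log n}=\rho^2c(\sigma).$$

*(b) For any inputs and budget that satisfy the hypotheses of Theorem 1, bound (4) holds with the additional term $C\rho^2n^{-3/2}\sqrt{\log n\log\log n}$.*

**Proof (Overview):** The planned block solves an empirical version of (2). Because it enters the final estimate, only its waste is lost. A stability lemma shows that $o(\log n)$ top-ups correct the planning error, with no continuity assumption on $c$. The main streams then cost only $o(\log n)$ further samples. The shrinking tolerance of the check limits the harm from a misleading pilot. The full proof is in Appendices B.2 and B.3. ∎

### 4.4 Lower Bound

A constant estimator is perfect at one value of $\theta_*$, so a lower bound for all estimators must vary $\theta_*$. Fix any prior $N(\theta_0,\tau^2I)$ with $\tau>0$. Let $\overline{\mathcal R}_n(s)$ be the prior average of the regret under Gaussian noise with standard deviations $s$. It is at most the supremum of the regret over $\theta_*$.

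**Theorem 3 (Lower Bound).** *Let $0<\alpha\le1$. Suppose that a sequence of sampling rules and estimators satisfies $\overline{\mathcal R}_n(s)\le n^{-1-\alpha+o(1)}$ for each $s\in\mathcal M$. Then for every $\sigma\in\mathcal M$,*
$$\liminf_{n\to\infty}\frac{n^2\,\overline{\mathcal R}_n(\sigma)}{\log n}\ge\alpha\rho^2c(\sigma).$$

The case $\alpha=1$ matches Theorem 2(a). The next result concerns the two branches of (4).

**Proposition 3.** *In the motivating example, $c(\sigma)\ge P/(4\Delta)=\Omega(d^2/\Delta)$. On the same action set, for $n\ge P$, every procedure has a Gaussian instance with variances in $[3/2,2]$ on which $\mathcal R_n\ge\rho^2\sqrt P/(32n^{3/2})$.*

Both results are proved in Appendix C. They do not conflict with the lower bound $\Omega(d^2\lambda_d(\mathbf V)n^{-3/2}\log n)$ of Mukherjee et al. Their matrix $\mathbf V$ equals $zz^\top$, so $\lambda_d(\mathbf V)=0$ for $d\ge2$.

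## 5 CONCLUSIONS AND FUTURE DIRECTIONS

Not knowing the variances costs only $O(\log n)$ of the $n$ samples. For Gaussian noise, the optimal cost is $(c(\sigma)+o(1))\log n$ samples.

Our results are statistical. Both algorithms enumerate $\mathcal V$, and the tuning of PACE+ is asymptotic rather than practical. It remains open to obtain these guarantees in polynomial time, to find the exact constant for non-Gaussian noise, and to determine the order of the regret when $c(\sigma)=0$.

## A APPENDIX

### A.1 Related Works

The model and benchmark are due to Mukherjee et al. (2024). We compare with their theorem as stated and use none of their lemmas.

Carpentier et al. (2015) and Neopane et al. (2024) study allocation within a single fixed representation. Fontaine et al. (2021) obtain regret $O(n^{-2}\log^2n)$ for A-optimal design with $A=d$, and a slower rate for $A>d$. Neufeld et al. (2014) prove logarithmic upper and lower bounds on $n^2\mathcal R_n$ when all arms share one mean and the estimate is the unweighted average.

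Weltz et al. (2023) estimate the same variance model by optimal design, for use in identification problems. Step 1 of PACE is an iterated version of their burn-in. Dragazis et al. (2026) bound the sample complexity of evaluating several policies, without a variance-aware oracle benchmark.

We borrow several techniques:

- Covering mixtures combine the argument of Kiefer and Wolfowitz (1960) with policy elimination (Dudík et al., 2011).
- Camilleri et al. (2021) used the estimator of Catoni (2012) inside an experimental design.
- The tracking rule and the use of Gaussian mean–variance independence follow Robbins et al. (1967).
- The pattern of pilot, planned exploration and fallback follows Lattimore and Szepesvári (2017) and Dong and Ma (2023), the latter with a likelihood-ratio test. See also Combes et al. (2017). These works concern cumulative reward and assume a unique optimal decision.

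### A.2 Probability and Design Tools

**Lemma 1.** *Every finite family $\mathcal Q$ has a covering mixture.*

**Proof.** Work in the span of the $\psi_a$ that receive mass from some member of $\mathcal Q$. Its dimension is at most $D$. Let the mixture $q^\circ=\sum_q\mu_qq$ maximize $\log\det H$. First-order optimality gives $\operatorname{tr}(H(q)H(q^\circ)^{-1})\le D$ for all $q\in\mathcal Q$.

Theorem 3 of de Carli Silva et al. (2016) states that positive semidefinite $k\times k$ matrices $M_i$ with sum $M$ admit weights $y_i\ge0$, of which $O(k/\varepsilon^2)$ are nonzero, such that $M\preceq\sum_iy_iM_i\preceq(1+\varepsilon)M$. Apply it with $\varepsilon=1/2$ to the matrices $\mu_q\operatorname{diag}(H(q),1)$, and normalize the weights. The resulting mixture has $O(D)$ components and satisfies $H(\bar q)\succeq\frac23H(q^\circ)$. ∎

**Lemma 2.** *Suppose that $u\ge\sigma$ and that the actions $a_i$ are fixed. Then*
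$$\mathbb E(\tilde\zeta_a-\zeta_a)^2\le\nu h_a,\qquad \mathbb P\big(|\hat\zeta_a-\zeta_a|>\sqrt{2\nu h_aL}\big)\le2e^{-L}.$$

**Proof.** The variable $(R_i-R_i')^2/2$ has mean $\sigma_{a_i}^2$ and second moment at most $(\nu+3)\sigma_{a_i}^4/2\le\nu\sigma_{a_i}^4$. Since $\zeta_a=\psi_a^\top\operatorname{vec}\Sigma_*$, we get $\sum_i\mathbb EZ_{a,i}=\zeta_a$ and $\sum_i\mathbb EZ_{a,i}^2\le\nu h_a$. Independence gives the first claim.

Next, $e^{\pm\varphi(x)}\le1\pm x+x^2/2$ implies
$$\mathbb Ee^{\pm\alpha_a(\hat\zeta_a-\zeta_a)}\le e^{\alpha_a^2\nu h_a/2}=e^L.$$
Markov's inequality gives the second claim. ∎

**Lemma 3.** *Let $G_i$ be independent standard normal variables, and let $\xi\ge1$ and $n\ge C$. With probability at least $1-4\ell e^{-\xi}$,*
$$\Big|\frac1f\sum_{i\le f}G_i^2-1\Big|\le5\sqrt{\xi/f}\qquad\text{for all integers }f\in[\xi,n].$$

**Proof.** The chi-square Chernoff bound (Laurent and Massart, 2000), combined with Doob's maximal inequality, gives
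$$\mathbb P\Big(\max_{f\le F}\Big|\sum_{i\le f}(G_i^2-1)\Big|>2\sqrt{F\xi}+2\xi\Big)\le2e^{-\xi}.$$
Take a union bound over the powers of two $F\le2n$. For each $f$, use the one with $f\le F<2f$. ∎

## B Regret Proofs

### B.1 Proof of Theorem 1

Let $\mathcal E$ be the event that every robust estimate meets the bound of Lemma 2.

**Step 1 (Scales).** In each round of step 1 of the algorithm, (3) gives $h_a\le2D/m$. If $u\ge\sigma$ and the estimates meet their bounds, then $|\hat\zeta_a-\zeta_a|\le1/8$. The new $u_a^2$ then lies in $[\sigma_a^2,\ \sigma_a^2+u_a^2/4]$.

Thus Lemma 2 applies up to the first failure. There are at most $An$ estimates, so $\mathbb P(\mathcal E^c)\le2/(K^2n)$. On $\mathcal E$, the final scales satisfy $u_a^2\le\frac43\sigma_a^2+\sigma_{\max}^2/(2K)$, and hence
$$\sigma_a\le u_a\le\sqrt2\,\sigma_a\quad\text{for all }a.\tag{5}$$
Under (5), $\mathcal V_*\subseteq\mathcal V_1$, and $\|\lambda\|_u\le2\rho$ for all $\lambda\in\mathcal V_1$.

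**Step 2 (Elimination).** In phase $k$ we have $w_au_a\ge\rho(u)\bar q_a$, $\|w\|_u\le\sqrt2\rho(u)$ and $u_a/\sqrt2\le\tilde\sigma_a\le u_a$. Hence $p_a\ge\bar q_a/2$, and each batch has at least $m_k\bar q_a/16$ pairs from $a$. By (3),
$$\sum_aq_a^\lambda h_a\le32D/m_k\quad\text{for all }\lambda\in\mathcal V_k.\tag{6}$$

On $\mathcal E$ we have $|\hat\sigma_a-\sigma_a|\le u_a\sqrt{\nu h_aL}$. Jensen's inequality and (6) then give
$$\big|\|\lambda\|_{\hat\sigma}-\|\lambda\|_\sigma\big|\le\rho(u)\epsilon_k\quad\text{for all }\lambda\in\mathcal V_k.$$
So $\mathcal V_*$ always survives, and every $\lambda\in\mathcal V_{k+1}$ has $\|\lambda\|_\sigma\le(1+6\epsilon_k)\rho$. If $6\epsilon_k<\Delta$, only $\mathcal V_*$ survives.

Since $\|w\|_\sigma=\sum_\lambda\mu_\lambda\|\lambda\|_\sigma\le2\rho$, on $\mathcal E$ each phase $k\ge2$ satisfies
$$\|w\|_\sigma^2-\rho^2\le18\rho^2\epsilon_{k-1}\mathbb 1\{6\epsilon_{k-1}\ge\Delta\}.\tag{7}$$

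**Step 3 (Variance of a phase).** Given the past, $\widehat Y_k$ is unbiased with variance at most $Q_k/(m_k-4d')$, where $Q_k=\sum_aw_a^2\sigma_a^2/p_a$. We have $Q_k\le\sqrt2\|w\|_u^2\max_a\sigma_a^2/u_a^2$. This is always at most $3K^2\rho^2$, and it is at most $6\rho^2$ under (5).

For a finer bound under (5), write
$$Q_k-\|w\|_\sigma^2=\|w\|_{\tilde\sigma}^2\operatorname{Var}_{a\sim p}\Big(\frac{\sigma_a}{\tilde\sigma_a}\Big)\le\|w\|_{\tilde\sigma}\sum_aw_a\frac{(\sigma_a-\tilde\sigma_a)^2}{\tilde\sigma_a}\le\sqrt2\rho\sum_aw_au_a(\tilde\zeta_a-\zeta_a)^2.$$
Here $k\ge2$, and $\tilde\zeta$ comes from the second batch of phase $k-1$. Given the history before that phase, $w$ depends only on the first batch, so it is independent of $\tilde\zeta$. Lemma 2, (6) and $\mathcal V_k\subseteq\mathcal V_{k-1}$ now give
$$\mathbb E\big[(Q_k-\|w\|_\sigma^2)\,\mathbb 1\{(5)\text{ holds}\}\big]\le C\rho^2\nu D/m_{k-1}.\tag{8}$$

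**Step 4 (Summation).** The budget condition ensures that $N\ge n/2$ and that there are at least two phases. Also $2\le m_k/m_{k-1}\le6$ and $m_k^2/(m_k-4d')\le m_k+8d'$. The phase errors are martingale differences, so
$$N^2\,\mathbb E(Y_n-v(\pi))^2\le\sum_k(m_k+8d')\,\mathbb EQ_k.$$

The event $\mathcal E^c$ contributes at most $12\rho^2$ to this sum. On $\mathcal E$, the first phase and the terms $8d'$ contribute at most $C\rho^2d'\log n$. By (7) and (8), the rest is at most
$$\rho^2\Big[N+C\nu D\log n+C\sum_k\sqrt{\nu DLm_k}\;\mathbb 1\{m_k\le C\nu DL/\Delta^2\}\Big].$$
The last sum is geometric and is at most $C\min\{\sqrt{\nu DLn},\nu DL/\Delta\}$. Finally, $1/N-1/n\le C\nu DL\log(2K)/n^2$. This proves (4). ∎

### B.2 Stability of the Exploration Constraint

The set $\mathcal C$ requires exact agreement with $\sigma$ on $S$, which data cannot verify. The next lemma handles approximate agreement.

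**Lemma 4.** *Let $\lambda_*$ be the average of $\mathcal V_*$, let $t$ be feasible in (2), and let $\delta>0$. Let $0<e_n\to0$ and $s^n\in\mathcal M$ satisfy*
$$\max_{a\in S}|s^n_a-\sigma_a|=O(e_n),\qquad\frac1{e_n}\Big(\frac{\|\lambda_*\|_{s^n}}{\rho(s^n)}-1\Big)\to\infty.$$
*If $\hat\sigma^n\to\sigma$, $t^n\ge0$, and $t_a^n\to t_a$ for $a\notin S$, then $\liminf_nI_{t^n+\delta\mathbf 1}(\hat\sigma^n,s^n)>1$.*

**Proof.** Suppose that the limit along a subsequence is at most $1$. The function $\mathrm{kl}$ diverges as its second argument tends to $0$ or $\infty$, and all weights are at least $\delta$. So we may assume that $s^n\to s\in(0,\infty)^A$.

We first show that $s$ lies in the closure of $\mathcal C$. Let $\Sigma_n\succ0$ generate $s^n$. The linear system
$$x_a^\top Mx_a=\sigma_a^2-(s_a^n)^2,\qquad a\in S,$$
is solved by $\Sigma_*-\Sigma_n$. Its least-norm symmetric solution $M_n$ therefore has operator norm $O(e_n)$. Put $\beta_n=\|M_n\|/\lambda_{\min}(\Sigma_*)$ and
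$$\Sigma_n'=(1-\beta_n)(\Sigma_n+M_n)+\beta_n\Sigma_*.$$

For large $n$, this matrix is positive definite. Its vector $\bar s^n\in\mathcal M$ equals $\sigma$ on $S$, and $\bar s_a^n=(1+O(e_n))s_a^n$ for every $a$. Hence
$$\frac{\rho}{\rho(\bar s^n)}=\frac{\|\lambda_*\|_{\bar s^n}}{\rho(\bar s^n)}\ge(1-O(e_n))\frac{\|\lambda_*\|_{s^n}}{\rho(s^n)}>1.$$
So $\bar s^n\in\mathcal C$ and $\bar s^n\to s$.

It follows that $s=\sigma$ on $S$ and $I_t(\sigma,s)\ge1$. In particular $s\neq\sigma$. The limit along the subsequence is then at least $I_t(\sigma,s)+\delta I_{\mathbf 1}(\sigma,s)>1$, a contradiction. ∎

### B.3 Proof of Theorem 2

All decisions, including those of PACE, depend on differences of rewards from the same action. All component estimates use representations of $z$. So the estimation error does not depend on $\theta_*$.

By Theorem 1, we may assume that $A,K\le\ell$ and that $n$ is large. Then $d,D\le\ell$ as well.

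**Step 1 (Regret decomposition).** Let $\mathcal G$ be generated by the contrasts observed outside the call to PACE. For any fixed stream lengths, the event that these are the final lengths depends only on the contrasts within them. Those contrasts are independent of the corresponding stream means.

Given $\mathcal G$, the stream means are therefore independent, with their fixed-sample Gaussian laws. PACE uses fresh data. Thus the $Y^{(i)}$ are conditionally unbiased and uncorrelated.

Put $n'=n_0+n_1+n_2$ and $E_i=n_i^2\operatorname{Var}(Y^{(i)}\mid\mathcal G)/\rho^2-n_i$. Then
$$\frac{n^2\mathcal R_n}{\rho^2}=\mathbb EZ,\qquad Z=\frac n{n'}(n-n')+\Big(\frac n{n'}\Big)^2(E_0+E_1+E_2).\tag{9}$$
The terms satisfy
$$n-n'=A(1+\lceil\sqrt\ell\rceil)+W_{\hat\sigma}(B)+2AJ+(\text{unused pulls})\le\ell^C,\tag{10}$$
$$E_0\le n_0\Big(\frac{\rho(\hat\sigma)^2}{\rho^2}\max_a\frac{\sigma_a^2}{\hat\sigma_a^2}-1\Big)\le\ell^C.\tag{11}$$
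By Theorem 1, $E_2$ is at most $C$ times the bracket in (4).

For $E_1$, put $1+\gamma=\|\bar\lambda\|_\sigma/\rho\le2K$, $q_a=|\bar\lambda_a|\sigma_a/\|\bar\lambda\|_\sigma$ and $Q=\sum_{a\in\hat S}q_a^2/N_a\le1$. Then
$$E_1=\Gamma+(1+\gamma)^2X,\qquad\Gamma=(2\gamma+\gamma^2)n_1,\qquad X=n_1^2Q-n_1.$$
In particular, $Z\le n^2\ell^C$ always.

**Step 2 (Tracking).** Each action has three sequences of contrasts: pilot, test and main. Extend each to length $n$ and standardize it. Let $\mathcal E(\xi)$ be the event that the bound of Lemma 3 holds for all of them. Then $\mathbb P(\mathcal E(\xi)^c)\le12A\ell e^{-\xi}$.

Work on $\mathcal E(\xi)$ with $\xi\le4\ell$. Since $N_a\ge\ell^2$, throughout the loop
$$|\sigma_a/\tilde\sigma_a-1|\le5\sqrt{\xi/N_a}\le1/2.\tag{12}$$

At any time, let $M=\min_{a\in\hat S}(N_a+5\sqrt{\xi N_a})/q_a$. If $N_b>j_0$, the selection rule at the last pull of $b$, together with (12), gives $N_b-1-5\sqrt{\xi N_b}\le Mq_b$. Consequently,
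$$|N_a-Mq_a|\le5\sqrt{\xi N_a}+j_0\quad\text{for all }a\in\hat S.$$
Summing gives $n_1\le2M+2Aj_0$. Also $M\le2N_a/q_a$ and $j_0\le N_a$, so
$$N_a\ge q_an_1/(4+2A).\tag{13}$$

Let $\omega=n_1-1/Q$, which equals $\min_{M'}\sum_a(N_a-M'q_a)^2/N_a$. Then
$$X=\omega+\omega^2Q\le\omega+\omega^2,\qquad\omega\le50A\xi+2j_0^2\sum_{a\in\hat S}1/N_a.\tag{14}$$
In particular, $X\le\ell^C$ on $\mathcal E(4\ell)$.

**Step 3 (Worst case and rare events).** Given the pilot, $e^{\Lambda(\sigma)}$ is a nonnegative martingale in $J$ with mean one. By Ville's inequality, the event $\mathcal T$ that $\Lambda(\sigma)<\ell$ at all times has probability at least $1-1/n$.

On $\mathcal T\cap\mathcal E(4\ell)$, (12) shows that $\sigma\in\mathcal K$ throughout. If no check passes, then $n_1\le Aj_0$. Otherwise the last passed check gives $\gamma\le\sqrt{\ell\log\ell/(n_1-1)}\le1$. Thus $\Gamma=0$ if $\gamma=0$, and otherwise
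$$\Gamma\le\ell^C+C\min\{\sqrt{n\ell\log\ell},\ \ell\log\ell/\gamma\}.\tag{15}$$

The event $\mathcal E(4\ell)^c$ contributes at most $C$ to $\mathbb EZ$, and $\mathbb E[\Gamma\mathbb 1_{\mathcal T^c}]\le4K^2$. Every fixed power of $\ell$ is $O(\sqrt n)$, so (9) proves part (b).

For part (a), fix the instance and let $O(\cdot)$ depend on it. The stated inputs satisfy Assumption 1 for large $n$. Put $\mathcal E_0=\mathcal E(\ell^{1/4})\subseteq\mathcal E(4\ell)$.

The variable $\gamma$ takes values in a fixed finite set. So $\mathbb E[\Gamma\mathbb 1_{\mathcal T^c}]=O(1)$, and the right side of (15) is $O(\ell^C)$. Also $E_2\le O(\ell^C)$, because $\Delta>0$. Since $\mathbb P(\mathcal E_0^c)$ decays faster than every power of $\ell$,
$$\mathbb E[Z\mathbb 1_{\mathcal E_0^c}]\le O(1).\tag{16}$$

**Step 4 (Cost of the planned block).** The remaining estimates hold uniformly on $\mathcal E_0$ for large $n$. On this event $\hat\sigma=\sigma+O(\epsilon)$, so $\bar\lambda$ is the average of $\mathcal V_*$ and $\gamma=0$. By Proposition 1(b), no cancellation occurs in this average. Hence $\hat S=S$.

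Fix $\delta\in(0,1/2)$ and a feasible $t$ in (2) with $W_\sigma(t)\le c(\sigma)+\delta$. For large $n$, the vector $t+\delta\mathbf 1$ is feasible in step 2 of PACE+. Indeed, a sequence of violated constraints $s^n\in\widehat{\mathcal C}$ would contradict Lemma 4 with $e_n=\sqrt\epsilon$.

The definition of waste gives $|W_{\hat\sigma}(t')-W_\sigma(t')|=O(\epsilon|t'|)$ for all $t'$. Therefore
$$W_{\hat\sigma}(\hat t)\le c(\sigma)+(A+1)\delta+o(1).\tag{17}$$
As $\epsilon|\hat t|\to0$, Proposition 1(b) also yields $\hat t(S^c)=O(1)$.

**Step 5 (Few top-ups).** We claim that, for large $n$, no check fails on $\mathcal E_0$ once $J\ge\delta\ell$. Suppose otherwise. For infinitely many $n$, choose an outcome with such a failure and a witness $s^n\in\mathcal K$.

Along a subsequence, $\hat t_a\to t^\circ_a$ for $a\notin S$. Set $t^\circ=0$ on $S$. Each fixed $s\in\mathcal C$ eventually belongs to $\widehat{\mathcal C}$, and the actions in $S$ contribute $O(\epsilon^2\log\ell)$ to $I_{\hat t}(\hat\sigma,s)$. So $t^\circ$ is feasible in (2).

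At the failure, action $a$ has $f_a$ test contrasts, where $\ell(\hat t_a+\delta)\le f_a=O(\ell\log\ell)$. On $\mathcal E_0$, their mean square is $\hat\sigma_a^2(1+O(\epsilon))$. With $r_a=(\hat\sigma_a/s_a^n)^2$, this gives
$$\Lambda(s^n)=\sum_af_a\big[\mathrm{kl}(\hat\sigma_a,s_a^n)+O(\epsilon)|r_a-1|\big].$$
We have $|r_a-1|\le4\,\mathrm{kl}(\hat\sigma_a,s_a^n)+1$, because $2\log r\le r$. So $\Lambda(s^n)<\ell$ implies
$$I_{\hat t+\delta\mathbf 1}(\hat\sigma,s^n)\le1+o(1).$$

Now put $e_n=\sqrt{\ell/n_1}\le\ell^{-1/2}$. By (12), (13) and $s^n\in\mathcal K$, we have $|s_a^n-\sigma_a|=O(e_n)$ on $S$. The failed check gives
$$\|\bar\lambda\|_{s^n}/\rho(s^n)-1>e_n\sqrt{\log\ell}.$$
This contradicts Lemma 4 and proves the claim.

**Step 6 (Conclusion).** On $\mathcal E_0$, we now have $J\le\lceil\delta\ell\rceil$. Step 4(c) of PACE+ is never reached, and fewer than $2A$ pulls go unused. Thus $n_1\ge n/2$.

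Equations (13) and (14) give $E_1=O(\sqrt\ell)$, and (11) gives $E_0\le O(\epsilon\ell\log\ell)=o(\ell)$. Moreover, $W_{\hat\sigma}(B)\le\ell W_{\hat\sigma}(\hat t)+2A$. By (9), (10) and (17),
$$Z\le\big(c(\sigma)+(3A+1)\delta+o(1)\big)\ell\quad\text{on }\mathcal E_0.$$
Combine this with (16) and let $\delta\to0$. We obtain $\limsup n^2\mathcal R_n/\ell\le\rho^2c(\sigma)$.

This holds for every $\sigma\in\mathcal M$, uniformly in $\theta_*$. Theorem 3 with $\alpha=1$ therefore supplies the matching lower limit. ∎

## C Regret Lower Bound

### C.1 Proof of Theorem 3

**Step 1 (From MSE to waste).** We may assume that exactly $n$ pulls are made. Let $T$ be the vector of counts, and let $\mathbb P_s$ be the joint law of $\theta_*$ and the history.

The sampling probabilities depend only on the history. So the posterior of $\theta_*$ is Gaussian with precision $\tau^{-2}I+\sum_aT_ax_ax_a^\top/s_a^2$. Let $\beta_s$ be the least number with $\tau^{-2}I\preceq\beta_s\sum_ax_ax_a^\top/s_a^2$.

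The average MSE of any estimator is at least the expected posterior variance, and hence at least $\mathbb E_sV_s(T+\beta_s\mathbf 1)$. Using $V_s(t)=\rho(s)^2/(|t|-W_s(t))$ and $n^2/x\ge2n-x$, we get
$$\frac{n^2\,\overline{\mathcal R}_n(s)}{\rho(s)^2}\ge\mathbb E_sW_s(T+\beta_s\mathbf 1)-\beta_sA.\tag{18}$$

**Step 2 (A limiting allocation).** Let $b=\liminf n^2\overline{\mathcal R}_n(\sigma)/(\rho^2\ell)$. We may assume $b<\infty$ and pass to a subsequence attaining it.

Put $t^n=(\mathbb E_\sigma T+\beta_\sigma\mathbf 1)/\ell$. By (18) and convexity, $W_\sigma(t^n)\le b+o(1)$. Proposition 1(b) gives $t^n(S^c)=O(1)$. Along a further subsequence, $t_a^n\to t_a$ for $a\notin S$. Set $t=0$ on $S$.

**Step 3 (Change of measure).** Fix $s\in\mathcal C$, and let $F=\{T(S^c)\le\delta n\}$. Markov's inequality gives $\mathbb P_\sigma(F)\to1$.

Substitute $y=y_*\rho(s)/\rho$ in (1). Every $a\in S$ then has coefficient $1-\rho(s)^2/\rho^2>0$, and the other coefficients are bounded. So for a small fixed $\delta$, we have $W_s(T+\beta_s\mathbf 1)=\Omega(n)$ on $F$. Since $W_s\ge0$, (18) and the hypothesis imply $\mathbb P_s(F)\le n^{-\alpha+o(1)}$.

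The chain rule and data processing give
$$I_{\mathbb E_\sigma T}(\sigma,s)=\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_s)\ge\mathbb P_\sigma(F)\log\frac1{\mathbb P_s(F)}-\log2\ge(\alpha-o(1))\ell.$$
Hence $I_t(\sigma,s)\ge\alpha$ for every $s\in\mathcal C$.

**Step 4 (Lower bounding regret).** The coordinatewise maximum of $t^n$ and $t$, divided by $\alpha$, is feasible in (2). By Proposition 1(a),
$$\alpha c(\sigma)\le W_\sigma(t^n)+\sum_{a\notin S}|t_a-t_a^n|\le b+o(1).\qquad∎$$

### C.2 Proof of Proposition 3

**Step 1 (The instance).** Every action has first coordinate $1$, so every representation has $\sum_a\lambda_a=1$. Hence $\rho^2=2(1-g)$, and $S$ is the first pair.

Only that pair involves $e_2$, so its two coefficients are always equal. By linear independence, every other member of $\mathcal V$ avoids the pair. This gives $\Delta=(1-g)^{-1/2}-1\ge g/2$. Taking $y=\rho e_1$ in (1) gives $W_\sigma(t)\ge g\,t(S^c)$.

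**Step 2 (Alternatives).** Let $s^{ij}$ be generated by $\Sigma_*-4g(e_ie_j^\top+e_je_i^\top)\succ0$. This changes only the variance of pair $ij$, from $2$ to $2(1-2g)$. So $s^{ij}\in\mathcal C$.

Each pull of that pair has divergence at most $\frac14\big(\frac{2g}{1-2g}\big)^2\le2g^2$. A feasible $t$ must therefore put mass at least $1/(2g^2)$ on each of the $P$ pairs. Thus $c(\sigma)\ge P/(2g)\ge P/(4\Delta)$.

**Step 3 (Worst case).** Take $g=\frac18\sqrt{P/n}$. Choose $\tau$ so large that $\beta_sA\le gn/8$ for $s=\sigma$ and for all $s=s^{ij}$.

Some pair $ij$ receives at most $n/P$ pulls in expectation under $\mathbb P_\sigma$. For $s=s^{ij}$, we get $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_s)\le1/32$. Pinsker's inequality then gives
$$\mathbb E_\sigma T(S^c)+\mathbb E_sT(S)\ge7n/8.$$

Taking $y=\rho(s)e_1$ in (1) gives $W_s(t)\ge g\,t(S)$. So for one of $\sigma$ and $s$, the right side of (18) is at least $7gn/16-gn/8>gn/4=\sqrt{Pn}/32$. Some value of $\theta_*$ has regret at least the prior average. ∎
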